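\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\gest}{\ge_{\rm st}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Response Times of Large Speculative Queueing Networks\\ under Moderate Relaunch Load and in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a speculative queueing network, a job whose execution exceeds a timeout is killed and relaunched at a random server. Anselmi and Walton conjectured that, in a large symmetric network of first-come first-served queues, the queues decouple in steady state and the mean response time follows from the Pollaczek--Khinchine formula. Assuming that relaunched jobs have sizes with a finite second moment, we prove this conjecture in two regimes. The first is when relaunched jobs use at most half of the capacity. This covers the entire stability region whenever the timeout is at least the mean size of a relaunched job. The second is heavy traffic: for every size distribution and every timeout, the limit is exact at all loads in an interval $[\rho_0,1)$. In both regimes we also prove asymptotic independence of the workloads and identify the limiting response time distribution. The two sizes of a job may be dependent, and they may be deterministic. At every stable load, we show that the conjectured value is an asymptotic lower bound. Equality remains open when relaunches use more than half of the capacity and the load is below $\rho_0$.
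\end{abstract}

\section{Introduction}

A job in a large cluster can run slowly for reasons unrelated to its own computational needs \cite{DB}. A common remedy for such \emph{stragglers} is \emph{speculation}: the execution is given a time budget, and the job is launched again elsewhere when the budget runs out.

Anselmi and Walton \cite{AW} introduced a queueing network for this mechanism. They found its stability region and the timeout that maximizes it. The purpose of speculation, however, is to reduce latency, and their treatment of latency ends with a conjecture. It says that each queue of a large symmetric network behaves as an M/G/1 queue, which gives an explicit mean response time.

The obstacle is that relaunched jobs form a feedback loop. A burst of relaunches lengthens all queues at once. This postpones the next timeouts, so the queues drain and release another burst. Stability does not exclude such oscillations, and neither does a mean-field limit over a finite horizon. Other multiclass mean-field networks do oscillate forever at high load \cite{RSV09}.

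\subsection{Model, Results and Contributions}

We study the symmetric model of \cite{AW}, with $N$ identical first-come first-served (FCFS) queues, Poisson arrivals, uniform routing and one timeout $\tau$. We assume that the size of a relaunched job has a finite second moment. The load is $\rho=\rho_1+\rho_2<1$, where $\rho_1$ comes from first executions and $\rho_2$ from relaunches.

Our main result, Theorem~\ref{th:main}, proves the conjecture, asymptotic independence of the workloads, and convergence of the response time distribution in each of the following regimes.
\begin{itemize}
\item \emph{Moderate relaunch load: $\rho_2\le 1/2$.} There is no further restriction on $\rho$. If relaunches take no more work than first executions, the conjecture therefore holds at every stable arrival rate.
\item \emph{Heavy traffic: $\rho\ge\rho_0$.} Here $\rho_0<1$ depends on the size distribution and the timeout, and relaunches may account for any fraction of the work. The limit $N\to\infty$ is exact at each fixed load in $[\rho_0,1)$.
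\end{itemize}
The closest general result that we know for open multiclass networks requires exponential sizes and sufficiently low load \cite{RSV17}. Our second regime lies at the opposite end of the load range.

Theorem~\ref{th:lower} shows that the conjectured value is an asymptotic lower bound at every $\rho<1$. We fall short of the full conjecture: when $\rho_2>1/2$ and $\rho<\rho_0$, we prove only this inequality.

The proofs describe the large network by one function of time, the \emph{lag}, which records how far the stream of relaunches runs behind the stream of arrivals. One trip around the feedback loop multiplies the oscillation of the lag by less than $2\rho_2$, and this settles the first regime. The factor has two contributions of size $\rho_2$. One comes from the start of the current busy period and the other from the arrival time of the job in service. In heavy traffic, we show that only the first survives over short times and only the second over times comparable to the mean wait. The loop then contracts on each time scale separately.

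\subsection{Organization}

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:model} defines the network. Section~\ref{sec:main} introduces the mean-field model and states our theorems. Section~\ref{sec:design} applies them to the choice of timeout, and Section~\ref{sec:concl} lists open questions. Proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

The closest work is \cite{AW}, from which we take the model, its fluid stability and the conjectured formula. Related delay analyses assume asymptotic independence \cite{HBV} or use an approximate processor-sharing model \cite{Nyl}. Steady-state independence has been proved for several load balancing and replication models without feedback \cite{BLP,SS}, often through monotonicity. Those monotonicity arguments do not apply here, because adding work to one queue postpones the arrival of work at the others.

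For networks with feedback, decoupling is known as the Poisson hypothesis and goes back to Kleinrock \cite{Kle}. For closed single-class networks, it was proved by Stolyar \cite{Sto} for constant sizes, and in \cite{RS,PRSV} for a class of smooth distributions. The argument of Rybko and Shlosman \cite{RS} writes the output rate of a queue as an average of its past input rates. In our network, the relaunch rate is the output of one class and the input of another, and the two classes have different sizes. For multiclass networks, Rybko, Shlosman and Vladimirov found oscillations in a closed priority network at high load \cite{RSV09}. They also proved convergence of the mean-field dynamics of open networks with exponential sizes and small arrival rates \cite{RSV17}.

We borrow three ideas. Identifying limits of stationary laws through the limiting dynamics is the strategy of \cite{Sto,PRSV}. Bounding burstiness by following it around a loop is familiar from deterministic network calculus \cite{Cruz,CLB}. We apply it to the mean measure of a Poisson input, where the bound can close at zero. Finally, Theorem~\ref{th:lower} rests on a two-class analogue of Rolski's theorem that a stationary random arrival rate increases mean delay \cite{Rol}. We give a direct proof, since only one of our two classes is modulated.

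\section{Speculative Queueing Network}\label{sec:model}

\subsection{Dynamics and Assumptions}

There are $N$ unit-rate FCFS queues with infinite buffers. Jobs arrive as a Poisson process of rate $\lambda N$, and each joins a uniformly chosen queue. Jobs carry independent copies of a pair $(\eta_1,\eta_2)$ of positive, possibly dependent, sizes. Fix $\tau\in(0,\infty)$. If $\eta_1\le\tau$, the job leaves after its first execution. Otherwise it is stopped after $\tau$ units of service and joins a queue chosen uniformly among all $N$. There it receives $\eta_2$ units of service and leaves. Simultaneous timeouts are handled in uniformly random order.

Let $p:=\pp(\eta_1>\tau)$ and $S_1:=\eta_1\wedge\tau$, and let $S_2$ have the law of $\eta_2$ given $\eta_1>\tau$. Put
\[
\lambda_1:=\lambda,\qquad \lambda_2:=\lambda p,\qquad m:=\E S_2,\qquad \rho_k:=\lambda_k\E S_k,\qquad \rho:=\rho_1+\rho_2 .
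\]
The following assumption is in force throughout.

\begin{assumption}\label{as}
$0<p<1$, $\E S_2^2<\infty$ and $\rho<1$.
\end{assumption}

We call a first visit \emph{flagged} if it will end in a timeout. Every flagged visit has size $\tau$. We may therefore draw the size of a second visit from the law of $S_2$ at the moment of relaunch, independently of the past.

The network is positive Harris recurrent \cite[Theorem~1]{AW}, and we consider its stationary version on the whole time axis. Let $W_i^N(t)$ be the workload of queue $i$, that is, the remaining service time of the visits present there. Let $R_N$ be the steady-state mean response time. Define
\begin{equation}\label{eq:R}
\kappa:=\frac{\lambda_1\E S_1^2+\lambda_2\E S_2^2}{2},\qquad w:=\frac{\kappa}{1-\rho},\qquad R:=(1+p)\,w+\frac{\rho}{\lambda}.
\end{equation}
Conjecture~1 of \cite{AW} states that $R_N\to R$ as $N\to\infty$.\footnote{One factor in \cite{AW} is printed with $\pp(\eta_1\ge\tau)$. The derivation there gives $\pp(\eta_1>\tau)$, as used here. The two agree unless $\eta_1$ has an atom at $\tau$.}

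\subsection{Further Notation}

The \emph{reference queue} is the stationary M/G/1 queue fed by two independent Poisson streams with rates $\lambda_k$ and sizes $S_k$. Its workload $W^*$ satisfies $\E W^*=w$ and $\pp(W^*=0)=1-\rho$. We write $B(\cdot)$ for a compound Poisson process with rate $\lambda_2$ and jumps distributed as $S_2$, independent of the other variables in the same expression. Thus $\E B(c)=\rho_2c$. The usual stochastic order is $\lest$, and $\osc v:=\sup v-\inf v$.

\section{Response Time for Large Systems}\label{sec:main}

We first express the error of the conjectured formula as a covariance. We then introduce a mean-field model whose solutions describe all limit points of the stationary network, and we state when its solution is unique.

\subsection{Finite Networks}

Let $V$ be the average of the $N$ workloads and let $I$ be the fraction of idle queues. Let $F$ be $m/N$ times the number of flagged visits present, which is the expected work per queue that has yet to be relaunched.

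\begin{proposition}\label{pr:finite}
For every $N$, we have $\E I=1-\rho$ and
\begin{align}
\E[IV]&=\kappa\,(1-1/N),\label{eq:IV}\\
(1-\rho)(\E V-w)&=\Cov(I,F)+\rho_2\tau/N,\label{eq:cov}\\
R_N-R&=\Big(1+\frac{1-\rho_1}{\lambda m}\Big)(\E V-w).\label{eq:RN}
\end{align}
Moreover, $F\le m(1+V/\tau)$ and $\sup_N\E V<\infty$.
\end{proposition}

\subsection{Mean-Field Model}

\begin{definition}
A \emph{lag} is a function $v:\R\to\R$ such that $\ell(t):=t-v(t)$ is nondecreasing and right-continuous, and $v(t)/t\to0$ as $|t|\to\infty$.
\end{definition}

The \emph{queue with lag $v$} is a single FCFS queue with two independent Poisson inputs. Class~1 has rate $\lambda_1$ and class~2 has mean measure $\lambda_2\,d\ell$, which may have atoms. Precisely, let $X_1,X_2$ be independent two-sided compound Poisson processes with rates $\lambda_k$ and jumps $S_k$, and set
\[
X(s,t]:=X_1(s,t]+X_2(\ell(s),\ell(t)],\qquad W[v](t):=\sup_{s\le t}\big\{X(s,t]-(t-s)\big\}.
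\]
We omit $[v]$ when it is clear. Adding a constant to $v$ does not change the law of this queue, and a constant lag gives the reference queue.

The function $D(t):=t+W(t)$ is nondecreasing and right-continuous. Let
\begin{equation}\label{eq:a}
\sigma_y:=\inf\{s:D(s)>y\},\qquad a[v](y):=\E[y-\sigma_y]=\int_0^\infty\pp\big(W[v](y-r)>r\big)\,dr .
\end{equation}
Thus $\sigma_y$ is the arrival time of the job in service at time $y$, and $\sigma_y=y$ if the queue is idle.

A flagged visit that starts at time $y$ is relaunched at time $y+\tau$. This gives the consistency condition below.

\begin{definition}
A \emph{mean-field solution} is a lag $u$ such that $u(y+\tau)=a[u](y)$ for all $y\in\R$.
\end{definition}

The constant $u\equiv w$ is a solution, and it is the only constant one.

\begin{proposition}\label{pr:limit}
Every sequence $N\to\infty$ has a subsequence for which there is a stationary random mean-field solution $u$ with the following property. For each $j$, the processes $W_1^N,\dots,W_j^N$ converge jointly in finite-dimensional distributions to processes that, given $u$, are independent copies of $W[u]$.
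\end{proposition}

\subsection{Uniqueness and Asymptotic Independence}

\begin{theorem}\label{th:unique}
There is $\rho_0<1$, depending only on $\tau$ and the law of $(\eta_1,\eta_2)$, such that $u\equiv w$ is the only mean-field solution whenever Assumption~\ref{as} holds and
\begin{equation}\label{eq:cond}
\rho_2\le 1/2\qquad\text{or}\qquad\rho\ge\rho_0 .
\end{equation}
\end{theorem}

Together with the two propositions, this yields our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} and \eqref{eq:cond} hold. Then, as $N\to\infty$:
\begin{itemize}
\item[i)] any fixed number of workload processes converge in finite-dimensional distributions to independent copies of the reference workload process;
\item[ii)] $R_N\to R$;
\item[iii)] the steady-state response time converges in distribution to
\[
W^*+(\eta_1\wedge\tau)+\ind_{\{\eta_1>\tau\}}\,(W^{**}+\eta_2),
\]
where $W^{**}$ is a copy of $W^*$, and $W^*$, $W^{**}$ and $(\eta_1,\eta_2)$ are independent.
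\end{itemize}
\end{theorem}

One half of the conjecture holds without \eqref{eq:cond}.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as}, $\liminf_{N\to\infty}R_N\ge R$.
\end{theorem}

\section{Timeout Design}\label{sec:design}

If $\rho_2\le\rho_1$, stability forces $\rho_2<1/2$. Theorem~\ref{th:main} therefore gives a criterion that does not involve the arrival rate.

\begin{corollary}
Let Assumption~\ref{as} hold and suppose that
\begin{equation}\label{eq:crit}
\E[\eta_2\,\ind_{\{\eta_1>\tau\}}]\le\E[\eta_1\wedge\tau].
\end{equation}
Then the conclusions of Theorem~\ref{th:main} hold at every stable arrival rate.
\end{corollary}

The left side of \eqref{eq:crit} is $pm$ and the right side is at least $p\tau$, so $\tau\ge m$ suffices. Also, once \eqref{eq:crit} holds for one timeout, it holds for all larger ones.

Consider the two size models on which the conjecture was tested in \cite{AW}. Each execution time is an intrinsic job size multiplied by a fresh slowdown, which equals $10$ with probability $0.99$ and $10^3$ otherwise.
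\begin{enumerate}
\item If the intrinsic size is $1$ and $10\le\tau<10^3$, the left side of \eqref{eq:crit} is $0.199$ and the right side is at least $10$.
\item If the intrinsic size is exponential with mean $1$ and $\tau\ge20$, the left side is at most $19.9\,(0.99\cdot3e^{-2}+0.01)<8.2$. The right side is at least $10(1-e^{-2})>8.6$.
\end{enumerate}

The lower bound allows comparison with timeouts outside the range of Theorem~\ref{th:main}. Suppose that $\tau^*$ minimizes the explicit function $R(\tau)$ among timeouts satisfying Assumption~\ref{as}, and that \eqref{eq:cond} holds at $\tau^*$. Then every other such timeout satisfies
\[
\lim_{N\to\infty} R_N(\tau^*)=R(\tau^*)\le R(\tau)\le\liminf_{N\to\infty} R_N(\tau).
\]
Hence $\tau^*$ is asymptotically optimal among them, and \eqref{eq:cond} has to be checked only at $\tau^*$.

\section{Conclusions}\label{sec:concl}

For symmetric FCFS networks whose relaunch sizes have a finite second moment, we have proved the response time formula of \cite{AW} when $\rho_2\le1/2$ and when the load is close to one. It is an asymptotic lower bound at all other stable loads. Several questions remain.
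\begin{itemize}
\item Is the mean-field solution unique when $\rho_2>1/2$ and $\rho<\rho_0$? Our proof of Theorem~\ref{th:main} uses \eqref{eq:cond} only through uniqueness, so a positive answer would complete the conjecture.
\item Our argument gives no numerical value for $\rho_0$ and no rate in $N$. By \eqref{eq:cov} and \eqref{eq:RN}, variances of order $1/N$ for $I$ and $F$ would give $R_N-R=O(1/N)$.
\item Heterogeneous servers and repeated timeouts lead to several coupled lags. We have not treated these models.
\end{itemize}

\appendix

\section*{Proof of Proposition~\ref{pr:finite}}

The fluid model of the multiclass representation of the network is stable \cite[proof of Theorem~1]{AW}. A multiclass network with Poisson arrivals, finite second moments of service times and a stable fluid model has finite stationary mean queue lengths \cite[Theorem~4.1]{DM}. Hence the mean waits $w_1,w_2$ of first and second visits are finite.

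The wait of a visit is independent of its size. Brumelle's formula \cite{Bru} thus gives $\E V=\rho_1w_1+\rho_2w_2+\kappa<\infty$. Poisson arrivals see time averages (PASTA), so $w_1=\E V$. It follows that
\[
\rho_2(w_2-w)=(1-\rho_1)(\E V-w).
\]
Since $R_N=w_1+pw_2+\rho/\lambda$, this proves \eqref{eq:RN}. Little's law gives $\E I=1-\rho$.

We next use rate conservation: if $Z$ is stationary and $Z(1)-Z(0)$ is integrable, then this increment has mean zero. This follows by truncating $Z$ and does not require $Z$ itself to be integrable. The increments below are integrable because $\E V<\infty$, new sizes are square integrable and independent of the past, and each queue has at most $1+1/\tau$ timeouts in a unit interval.

Consider $U:=N^{-1}\sum_i(W_i^N)^2-V^2$. Between arrivals, $U'=-2IV$. A visit of size $S$ sent to a uniform queue increases $U$ by $S^2N^{-1}(1-1/N)$ on average. Rate conservation gives \eqref{eq:IV}.

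Now let $Z:=V+F$, which is a multiple of the average of the Lyapunov functions in \cite{AW}. It decreases at rate $1-I$. At an external arrival it jumps by $(S_1+m\ind_{\{\eta_1>\tau\}})/N$, and at a timeout it jumps by the centered amount $(S_2-m)/N$. The squares of these jumps accumulate at mean rate $2(\kappa+\rho_2\tau)/N$. Rate conservation for $Z^2$ gives
\[
(1-\rho)\E Z=\E[IZ]+(\kappa+\rho_2\tau)/N .
\]
Substituting \eqref{eq:IV} proves \eqref{eq:cov}.

Each waiting flagged visit contributes $\tau$ to a workload, so $F\le m(1+V/\tau)$. Therefore $\Cov(I,F)\le\E[IF]\le m(1+\kappa/\tau)$, and \eqref{eq:cov} bounds $\E V$ uniformly in $N$. \qed

\section*{Comparison Lemmas}

Let $W^-(c)$ be the workload obtained by starting from the reference queue and running it for time $c$ with class~2 switched off. This is the workload at time $0$ for the lag $v_c(s):=(s+c)^+\wedge c$.

\begin{lemma}\label{le:comp}
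Let $v,v'$ be lags, $t\in\R$ and $c\ge0$.
\begin{itemize}
\item[a)] If $v(s)-v(t)\le v'(s)-v'(t)+c$ for all $s\le t$, then $W[v](t)\lest W[v'](t)+B(c)$.
\item[b)] If $\sup v-v(t)\le c$, then $W[v](t)\lest W^*+B(c)$. If $v(t)-\inf v\le c$, then $W[v](t)\gest W^-(c)\gest(W^*-c)^+$.
\item[c)] If $c>0$ and $\osc v\le c$, then for every $y$ we have $y-\sigma_y\lest W^*+B(c)$ and
\[
w-\rho_2c<\E W^-(c)\le a[v](y)\le w+\rho_2c .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) The hypothesis says that $\ell(t)-\ell(s)\le c+\ell'(t)-\ell'(s)$, where $\ell'$ corresponds to $v'$. Read $X_2$ backwards from $\ell(t)$. Its first $c$ units form a copy of $B(c)$. The rest is an independent compound Poisson process, which we use to drive the queue with lag $v'$ backwards from $t$. The inequality then holds for each term of the supremum defining the workload.

b) For the upper bound, take $v'$ constant in a). For the lower bound, monotonicity of $\ell$ gives $v(t-r)-v(t)\ge-r$. Hence
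\[
v(t-r)-v(t)\ge-(r\wedge c)=v_c(-r)-v_c(0),\qquad r\ge0,
\]
and a) applies with zero additive constant. A workload falls by at most $c$ in time $c$, which gives the last inequality.

c) The bounds on $y-\sigma_y$ and $a[v]$ follow from b) and \eqref{eq:a}. Switching class~2 off can only increase the idle time during the $c$ time units, and it does so strictly with positive probability. The mean idle time therefore exceeds $(1-\rho)c$. Thus $\E W^-(c)>w+\rho_1c-c+(1-\rho)c=w-\rho_2c$.
\end{proof}

\begin{lemma}\label{le:bounded}
For every lag $v$, the function $a[v]$ is finite. Every mean-field solution satisfies $0\le u\le w/(1-\rho_2)$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. By sublinear growth, there is $c_\gamma<\infty$ such that
\begin{equation}\label{eq:cg}
v(s)-v(t)\le c_\gamma+\gamma|s|\qquad\text{for } s\le t\le0 .
\end{equation}
Let $y\le0$ and $t=y-r$, so that $|s|=|y|+r+(t-s)$. The coupling in Lemma~\ref{le:comp}a) gives
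\[
W[v](y-r)\lest W^\gamma+B(c_\gamma+\gamma|y|)+\tilde B(\gamma r).
\]
Here $W^\gamma$ is the reference workload with class-2 rate $(1+\gamma)\lambda_2$, and $\tilde B$ is a copy of $B$.

We have $\tilde B(\gamma r)\le\sqrt\gamma\,r+G_\gamma$, where $G_\gamma:=\sup_{r\ge0}\{\tilde B(\gamma r)-\sqrt\gamma\,r\}$. The Pollaczek--Khinchine formula shows that $\E G_\gamma\to0$ and $\E W^\gamma\to w$ as $\gamma\downarrow0$. By \eqref{eq:a},
\[
a[v](y)\le\frac{\E W^\gamma+\E G_\gamma+\rho_2(c_\gamma+\gamma|y|)}{1-\sqrt\gamma}<\infty .
\]

A solution $u$ is nonnegative, so \eqref{eq:cg} holds with $c_\gamma=\sup_{s\le0}\{u(s)-\gamma|s|\}$. Take $\rho_2<1-\sqrt\gamma$ and insert $y=s-\tau$ in the last bound. The supremum over $s$ gives
\[
(1-\sqrt\gamma-\rho_2)\,c_\gamma\le\E W^\gamma+\E G_\gamma+\rho_2\gamma\tau .
\]
Since $u(0)\le c_\gamma$, letting $\gamma\downarrow0$ bounds $u(0)$. Both claims extend to all times by translation.
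\end{proof}

For a lag $v$ and a time $y$, let $S$ be a copy of $S_2$ independent of the queue, and define
\[
k_{v,y}(s):=\lambda_2\,\pp\big(D(s)\le y<D(s)+S\big).
\]
For bounded measurable $\varphi$, we then have
\begin{equation}\label{eq:k}
\int\varphi(s)\,k_{v,y}(s)\,ds=\lambda_2\,\E\int_{\sigma_{y-S}}^{\sigma_y}\varphi(s)\,ds .
\end{equation}

\begin{lemma}\label{le:pert}
Let $v_0,v_1$ be bounded lags, $\xi:=v_1-v_0$ and $v_\varepsilon:=v_0+\varepsilon\xi$. Then
\[
a[v_1](y)-a[v_0](y)\le\int_0^1\!\!\int\big(\sup\xi-\xi(s)\big)\,k_{v_\varepsilon,y}(s)\,ds\,d\varepsilon .
\]
\end{lemma}

\begin{proof}
Each $v_\varepsilon$ is a lag. Fix $s<y$, and put $g(\varepsilon):=\pp(D[v_\varepsilon](s)>y)$ and $e:=\sup\xi-\xi(s)$. For $\delta>0$, Lemma~\ref{le:comp}a) gives
\[
g(\varepsilon+\delta)-g(\varepsilon)\le\pp\big(D[v_\varepsilon](s)\le y<D[v_\varepsilon](s)+B(\delta e)\big)\le\delta e\,k_{v_\varepsilon,y}(s)+(\lambda_2\delta e)^2 .
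\]
Exchanging the two lags gives a lower bound of order $-\delta$. Hence $g$ is Lipschitz, and $g'(\varepsilon)\le e\,k_{v_\varepsilon,y}(s)$ almost everywhere. Integrate over $\varepsilon\in[0,1]$ and $s<y$.
\end{proof}

\section*{Proof of Proposition~\ref{pr:limit}}

Let $\Lambda^N$ be $1/N$ times the counting measure of all timeouts. For queue $i$, let $\Xi_i^1$ be the point process of first visits, marked by size and flag. Let $\Xi_i^2$ be that of second visits, marked by size. The mean measures of these objects do not depend on $N$, and the workloads are tight by Proposition~\ref{pr:finite}.

Along a subsequence, $\Lambda^N$, all the $\Xi_i^k$ and all workloads at integer times converge jointly in law, with the vague topology on measures. Call the limit of the first component $\Lambda$. The limiting measures are stationary, so they have no atom at any fixed time, almost surely.

\medskip\noindent\textbf{The limit defines a lag.} The quantity $\Lambda^N(-T,0]$ equals $1/N$ times the number of flagged arrivals in $(-T,0]$, plus $(F(-T)-F(0))/m$. Hence
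\[
\E\big|\Lambda(-T,0]-\lambda_2T\big|\le2\sup_N\E F/m\qquad\text{for every }T.
\]
By the ergodic theorem, $\Lambda$ has asymptotic density $\lambda_2$ in both time directions, almost surely. Thus $\Lambda=\lambda_2\,d\ell$ for a random lag $v(t)=t-\ell(t)$.

\medskip\noindent\textbf{The inputs are conditionally Poisson.} Fix an integer $T$. Let $\Pi_1,\dots,\Pi_N$ be independent unit-rate Poisson processes on $[0,\infty)$, with marks distributed as $S_2$. Take them independent of the external arrivals and of the past before $-T$. Let the $j$-th job relaunched after $-T$ take its destination and size from the $j$-th point of their superposition. This is a valid construction of the network.

Let $x^N(t)$ be the position of the last point used by time $t$. The second visits to queue $i$ in $(-T,t]$ are the points of $\Pi_i$ in $[0,x^N(t)]$. By the law of large numbers, $x^N(t)-\Lambda^N(-T,t]\to0$ in probability.

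The pairs $\zeta_i:=(\Xi_i^1|_{(-T,\infty)},\Pi_i)$ are i.i.d. Permuting them leaves their joint law with $\Lambda^N$ unchanged. For bounded $f$ and $g$, we may therefore replace $g$ in $\E[f(\Lambda^N)g(\zeta_1,\dots,\zeta_j)]$ by its average over $\lfloor N/j\rfloor$ disjoint blocks of indices. This gives
\[
\E[f(\Lambda^N)g(\zeta_1,\dots,\zeta_j)]=\E f(\Lambda^N)\,\E g(\zeta_1,\dots,\zeta_j)+O(N^{-1/2}).
\]
In the limit, the $\zeta_i$ are thus independent of $\Lambda$. Since $T$ is arbitrary, the limiting inputs are, given $\Lambda$, independent copies of the input to the queue with lag $v$.

\medskip\noindent\textbf{Workloads.} Write $X^{(i)}$ for the work input to queue $i$. The identity
\[
W_i(t)=\max\Big\{W_i(-T)+X^{(i)}(-T,t]-(t+T),\ \sup_{-T\le s\le t}\big(X^{(i)}(s,t]-(t-s)\big)\Big\}
\]
passes to the limit at every fixed $t$. In the limit, its first term tends to $-\infty$ in probability as $T\to\infty$, because $W_i(-T)$ is tight and $\rho<1$. The limiting workloads are therefore conditionally independent copies of $W[v]$.

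\medskip\noindent\textbf{Consistency.} Let $\varphi$ be continuous with compact support. Let $O^N(\varphi)$ be the sum of $\varphi$ over the timeout epochs of queue~1, that is,
\[
O^N(\varphi)=\sum_{\text{flagged arrivals }s}\varphi\big(s+W_1^N(s-)+\tau\big).
\]
These epochs are at least $\tau$ apart, so $O^N(\varphi)$ and $\Lambda^N(\varphi)$ are uniformly bounded. By symmetry, for bounded continuous $f$,
\[
\E[f(\Lambda^N)O^N(\varphi)]=\E[f(\Lambda^N)\Lambda^N(\varphi)].
\]
By tightness of $W^N_1(-T)$, the probability that an arrival before $-T$ contributes to $O^N(\varphi)$ tends to zero as $T\to\infty$, uniformly in $N$. In the limit, a flagged arrival almost surely coincides with no other arrival. Hence $O^N(\varphi)$ converges jointly to the same functional of the limiting queue.

The Mecke formula \cite[Theorem~4.1]{LP} now gives
\[
\Lambda(\varphi)=\lambda_2\int\E\big[\varphi(D(s)+\tau)\mid\Lambda\big]\,ds\qquad\text{almost surely.}
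\]
Using a countable determining family of functions $\varphi$, we obtain
\[
\ell(y'+\tau)-\ell(y+\tau)=\E[\sigma_{y'}-\sigma_y\mid\Lambda]\qquad\text{for all }y\le y'.
\]
By Lemma~\ref{le:bounded}, $a[v]$ is finite, so $u(t):=a[v](t-\tau)$ differs from $v$ by a constant. Thus $u$ is a mean-field solution. It is a translation-equivariant functional of $\Lambda$, and hence stationary. \qed

\section*{Proof of Theorem~\ref{th:unique}}

Let $u$ be a nonconstant solution. By Lemma~\ref{le:bounded}, $c:=\osc u=\osc a[u]$ is finite. Lemma~\ref{le:comp}c) gives
\[
c\le w+\rho_2c-\E W^-(c)<2\rho_2c .
\]
This is impossible when $\rho_2\le1/2$.

For the heavy traffic statement, fix $\tau$ and the size distribution. Suppose that nonconstant solutions $u$ exist along a sequence of arrival rates with $\rho\uparrow1$. All asymptotic notation below refers to this sequence, and all estimates are uniform in the time variables. We will reach the contradiction $c=o(c)$. Since $c$ may tend to zero, the errors after Step~1 must be small relative to $c$.

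Along the sequence, $w\to\infty$, $(1-\rho)w=\kappa=O(1)$ and $\rho_2\uparrow\bar\rho_2<1$. The load $\rho_1$ stays bounded away from zero. The variable $W^*/w$ converges in law to a unit exponential \cite{Kin}, as the Pollaczek--Khinchine transform also shows. Its mean is $1$, so it is uniformly integrable. Lemma~\ref{le:bounded} gives $c=O(w)$. By Lemma~\ref{le:comp}c), the variables $A(y)/w$, where $A(y):=y-\sigma_y$, are uniformly integrable too.

Write $a:=a[u]$ and
\[
\omega(h):=\sup_{|t-s|\le h}|u(t)-u(s)| .
\]
The function $\omega$ is subadditive and bounded by $c$. It is also the modulus of $a$, which is a translate of $u$.

\medskip\noindent\textbf{Step 1: $c=o(w)$.} The net input of the queue with lag $u$ is
\[
X(s,t]-(t-s)=M(t)-M(s)-(1-\rho)(t-s)-\rho_2\big(u(t)-u(s)\big).
\]
Here $M$ has centered independent increments, with variance at most $2\kappa(t-s+c)$ over $(s,t]$. Choose $\delta>0$ so small that $\theta:=\bar\rho_2/(1-\bar\rho_2\delta)\in(0,1)$, and let
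\[
b:=\sup_{s\le t}\big\{|u(t)-u(s)|-\delta(t-s)\big\}\in[0,c].
\]
Only intervals of length at most $c/\delta=O(w)$ matter in this supremum.

Take $y'=y+h$ with $0\le h\le c/\delta$. Since $D(\sigma_y-)\le y\le D(\sigma_y)$, the value $A(y)$ lies between $W(\sigma_y-)$ and $W(\sigma_y)$. The same holds at $y'$. The oscillation of a workload over an interval is at most that of its net input. Therefore
\[
|A(y')-A(y)|\le\rho_2\big(b+\delta(\sigma_{y'}-\sigma_y)\big)+(1-\rho)(y'-\sigma_y)+\osc_{[\sigma_y-1,\,y']}M .
\]
For fixed $K$, Doob's inequality shows that the last two terms contribute $O(\sqrt w)$ in expectation on $\{A(y)\le Kw\}$. On the complement, we use instead $|A(y')-A(y)|\le A(y)+h$. By uniform integrability, this contributes an arbitrarily small multiple of $w$ when $K$ is large.

Put $\Delta:=|a(y')-a(y)|$. As $\E[\sigma_{y'}-\sigma_y]\le h+\Delta$, we obtain
\[
\Delta\le\rho_2\big(b+\delta(h+\Delta)\big)+o(w),\qquad\text{so}\qquad \Delta-\delta h\le\theta b+o(w).
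\]
Taking the supremum gives $b=o(w)$. Since $\delta$ can be arbitrarily small, $\omega(Kw)=o(w)$ for every $K$.

Choose $y$ with $a(y)\ge\sup u-1$, and put $e:=1+\omega(Kw+\tau)=o(w)$. Then $\sup u-u(y-r)\le e$ for $0\le r\le Kw$. Lemma~\ref{le:comp}b) and \eqref{eq:a} give
\[
a(y)\le w+\rho_2e+\E\big(W^*+B(c)-Kw\big)^+ .
\]
In the same way, if $a(y)\le\inf u+1$, then $a(y)\ge\E[(W^*-e)^+\wedge Kw]$. Taking $K$ large shows that $\sup u\le w+o(w)$ and $\inf u\ge w-o(w)$. Hence $c=o(w)$.

\medskip\noindent\textbf{Step 2: idling is rare.} Let $\mathcal V$ be the set of lags with oscillation at most $c$. For $v\in\mathcal V$, the idle time in $[t,t+L]$ equals $(H-W(t))^+$, where
\[
H:=\sup_{t\le r\le t+L}\{r-t-X(t,r]\}
\]
is independent of $W(t)$. Let $H^*$ be the same variable for a constant lag.

We have $(r-t-c)^+\le\ell(r)-\ell(t)\le r-t+c$. The lower bound gives $H\lest H^*+c$, on discarding the class-1 arrivals of the first $c$ time units. The upper bound gives $H\gest H^*-B(c)$, on splitting off the first $c$ units of $X_2$. With Lemma~\ref{le:comp}b),
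\[
H^*-W^*-B(2c)\lest H-W(t)\lest H^*-W^*+2c,
\]
where $H^*$, $W^*$ and $B$ are independent.

Put $\pi(L):=\pp(W^*\le H^*+2c)$. Since $\E(H^*-W^*)^+=(1-\rho)L$, it follows that
\begin{equation}\label{eq:idle}
\pp\big(H\ge W(t)\big)\le\pi(L),\qquad \big|\E[\text{idle time in }[t,t+L]]-(1-\rho)L\big|\le2c\,\pi(L).
\end{equation}
Doob's inequality gives $\E H^*\le(1-\rho)L+2\sqrt{2\kappa L}$. By Step~1 and the exponential limit, $\pi(L)\to0$ whenever $L=o(w^2)$.

\medskip\noindent\textbf{Step 3: smoothing.} Let $n$ satisfy $1+c=o(n)$ and $n=o(w)$. We claim that, uniformly in $v\in\mathcal V$, $y\in\R$ and $|\varphi|\le1$,
\begin{equation}\label{eq:smooth}
\int\varphi(s)\,k_{v,y}(s)\,ds=\frac1n\,\E\int_{\sigma_{y-B(n)}}^{\sigma_y}\varphi(s)\,ds+o(1).
\end{equation}

First, $\sigma_y$ is a stopping time for the input, and $D(\sigma_y)\ge y$. Class-1 jobs of size $\tau$ arrive at rate at least $\lambda_2$. Once $\lfloor z/\tau\rfloor+1$ of them have arrived after $\sigma_y$, we have $D>y+z$. Whatever the class-2 mean measure, this gives
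\begin{equation}\label{eq:L2}
\E(\sigma_{y+z}-\sigma_y)^2\le C(1+z)^2,\qquad z\ge0,
\end{equation}
with $C$ constant along the sequence.

Let $\Psi(y)$ denote the left side of \eqref{eq:smooth}. Put $L:=nw$ and $J:=(y-2L,y-L]$. For $0\le x\le n$, add to the input an independent Poisson number of class-2 jobs with mean $\lambda_2x$, placed in $J$ in proportion to $d\ell$. Their total size is $B(x)$.

The original number of class-2 jobs in $J$ is Poisson with mean at least $\lambda_2(L-c)$. Given this number, the original and modified inputs have the same law. Their total variation distance is therefore that of two Poisson variables, which is $O(n/\sqrt L)=o(1)$.

Consider the event that the original queue stays busy throughout $[y-2L,y]$ and that $W(y-L)+B(x)+S\le L$. Its probability tends to one. Indeed, \eqref{eq:idle} applies because $L=o(w^2)$, and Markov's inequality applies because $w=o(L)$. On this event the modified queue has $\tilde D=D+B(x)$ on $[y-L,y]$, and so
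\[
\tilde\sigma_y=\sigma_{y-B(x)},\qquad\tilde\sigma_{y-S}=\sigma_{y-B(x)-S}.
\]
By \eqref{eq:L2}, the integrals in \eqref{eq:k} are bounded in $L^2$ for both queues. The Cauchy--Schwarz inequality then shows that the change of law and the exceptional event each alter their expectations by $o(1)$. Thus
\[
\E\Psi(y-B(x))=\Psi(y)+o(1)\qquad\text{uniformly in }0\le x\le n .
\]

Finally, let $G(z):=\E\int_{\sigma_{y-z}}^{\sigma_y}\varphi$. By \eqref{eq:k}, $\lambda_2\E[G(z+S)-G(z)]=\Psi(y-z)$. Summing over the jumps of $B$ gives
\[
\E G(B(n))=\int_0^n\E\Psi(y-B(x))\,dx=n\Psi(y)+o(n),
\]
which is \eqref{eq:smooth}. We also record that, by Lemma~\ref{le:comp}c),
\begin{equation}\label{eq:mass}
\frac1n\E\big[\sigma_y-\sigma_{y-B(n)}\big]=\frac1n\E\big[B(n)+a[v](y-B(n))-a[v](y)\big]=\rho_2+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: $\omega(h)=o(c)$ whenever $h=o(w)$.} Take $n:=\sqrt{w(1+c+h)}$, which meets the requirements of Step~3 and satisfies $h=o(n)$. For $|h'|\le h$, apply Lemma~\ref{le:pert} with $v_0=u$ and $v_1=u(\cdot+h')$. All the interpolating lags belong to $\mathcal V$. Both $v_0$ and $v_1$ are solutions, so the left side in the lemma equals $\xi(y+\tau)$.

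We have $|\xi|\le\omega(h)\le c$. Moreover, $\xi$ is the difference of two translates of $u$, so its integral over any interval has absolute value at most $hc$. Applying \eqref{eq:smooth} to $(\omega(h)-\xi)/(2c)$ and using \eqref{eq:mass}, we get
\[
\xi(y+\tau)\le\rho_2\,\omega(h)+hc/n+o(c).
\]
The supremum over $y$ and $h'$ gives $\omega(h)\le\bar\rho_2\,\omega(h)+o(c)$, as required.

As $\omega\le c$, it follows that $\E\omega(Z)=o(c)$ uniformly over any family of variables $Z\ge0$ for which $Z/w\to0$ uniformly in probability.

\medskip\noindent\textbf{Step 5: $\omega(Kw)=o(c)$ for every $K$.} Consider the queue with lag $u$. A job with arrival time $s\le y$, size $S'$ and service start $\beta$ contributes
\[
\int_0^{S'}\ind_{\{\beta>y-z\}}\,dz
\]
to $W(y)$. Its start $\beta$ does not depend on $S'$. It lies between the values $D(s-)$ and $D(s)$ of the queue without that job. With $\sigma$ computed in that queue, the indicator is $1$ for $s>\sigma_{y-z}$ and $0$ for $s<\sigma_{y-z}$.

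Let $S_k^e$ be independent of the queue, with density $\pp(S_k>z)/\E S_k$. The Mecke formula gives
\[
\E W(y)=\rho_1\E\big[y-\sigma_{y-S_1^e}\big]+\rho_2\E\big[\ell(y)-\ell(\sigma_{y-S_2^e})\big]+e(y).
\]
The remainder $e(y)$ accounts for $s=\sigma_{y-z}$. It lies between $0$ and the supremum of the jumps of $\ell$, which is at most $\omega(1)$.

Put $Y(y):=\E W(y)+\rho_2u(y)$. The laws of $S_k^e$ are fixed, and $\sum_k\rho_k\E S_k^e=\kappa$. By Step~4,
\begin{align}
Y(y)&=\kappa+\sum_{k=1}^2\rho_k\,\E a(y-S_k^e)+\rho_2\,\E u(\sigma_{y-S_2^e})+e(y)\notag\\
&=\kappa+\rho\,a(y)+\rho_2\,\E u(\sigma_{y-S_2^e})+o(c).\label{eq:Y}
\end{align}

Let $0\le h\le Kw$. By work balance, $Y(y+h)-Y(y)$ is the mean idle time in $[y,y+h]$ minus $(1-\rho)h$. By \eqref{eq:idle}, this is $o(c)$.

Next, fix $\varepsilon>0$ and any $t$. Given the input up to $\sigma_t$, the work arriving in the following $(K+\varepsilon)w$ time units has mean at least $\rho(K+\varepsilon)w-c$ and variance $O(w)$. It therefore exceeds $Kw$ with probability tending to one. Hence $(\sigma_{t+h}-\sigma_t-Kw)^+/w\to0$ uniformly in probability. Subadditivity of $\omega$ and Step~4 give
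\[
\E\big|u(\sigma_{t+h})-u(\sigma_t)\big|\le\omega(Kw)+o(c).
\]
Subtract \eqref{eq:Y} at $y$ from \eqref{eq:Y} at $y+h$, and take the supremum over $y$ and $h$. We obtain
\[
\rho\,\omega(Kw)\le\rho_2\,\omega(Kw)+o(c).
\]
The claim follows because $\rho-\rho_2=\rho_1$ is bounded away from zero.

\medskip\noindent\textbf{Step 6: the contradiction.} Choose $y$ with $a(y)=u(y+\tau)\ge\sup u-c/w$. By Step~5, $\sup u-u(s)=o(c)$ on $[y-Kw,y]$. Everywhere else this difference is at most $c$.

Take $n:=\sqrt{w(1+c)}$. For $v\in\mathcal V$, Markov's inequality and Lemma~\ref{le:comp}c) give $\pp(\sigma_{y-B(n)}<y-Kw)\le2/K$ far enough along the sequence. By \eqref{eq:L2} and the Cauchy--Schwarz inequality,
\[
\frac1n\,\E\Big[(\sigma_y-\sigma_{y-B(n)})\,\ind_{\{\sigma_{y-B(n)}<y-Kw\}}\Big]\le\frac{C'}{\sqrt K},
\]
where $C'$ does not depend on $K$.

Apply Lemma~\ref{le:pert} with $v_0=0$ and $v_1=u$, noting that $a[0]=w$. With \eqref{eq:smooth} and \eqref{eq:mass}, this yields
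\[
a(y)-w\le o(c)+C'c/\sqrt K .
\]
Since $K$ is arbitrary, $\sup u\le w+o(c)$.

Now choose $y$ with $a(y)\le\inf u+c/w$, and take $v_0=u$ and $v_1=0$. The integrand in Lemma~\ref{le:pert} becomes $u(s)-\inf u$, and the same argument gives $\inf u\ge w-o(c)$. Thus $c=o(c)$, which contradicts $c>0$. \qed

\section*{Proof of Theorem~\ref{th:main}}

Part i) follows from Proposition~\ref{pr:limit} and Theorem~\ref{th:unique}.

For ii), exchangeability and i) imply that the empirical law of the workloads converges in probability to the law of $W^*$. Hence $(w-V)^+\to0$ and $(I-1+\rho)^+\to0$ in probability. Since $I$ is bounded and has mean $1-\rho$, we get $I\to1-\rho$ in probability.

It follows that $(\kappa-IV)^+\to0$ in $L^1$. By \eqref{eq:IV}, $\E[IV]\to\kappa$, so $IV\to\kappa$ in $L^1$. Therefore $IF\le m(1+IV/\tau)$ is uniformly integrable. The variable $(I-1+\rho)^+F$ is at most $IF$, and it tends to zero in probability because $F$ is tight. Thus
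\[
\Cov(I,F)\le\E\big[(I-1+\rho)^+F\big]\to0 .
\]
By \eqref{eq:cov}, $\limsup\E V\le w$. Fatou's lemma gives $\liminf\E V\ge w$, and \eqref{eq:RN} completes the proof of ii).

For iii), by PASTA we may insert a tagged job at time $0$ into the stationary network. Outside an event of probability $1/N$ its two queues are distinct, and by symmetry we call them $1$ and $2$. Let $D_2^N(t):=t+W_2^N(t)$ refer to the network without the tagged job. Its first wait is $W_1^N(0)$, and if it is flagged, it times out at $T:=W_1^N(0)+\tau$.

The jobs behind it could not have timed out before $T$ even in its absence. The insertion therefore has no effect on other queues before $T$. The second service of the tagged job starts between $D_2^N(T-)$ and $D_2^N(T)$.

The function $D_2^N$ is monotone. By i), the limit of $W_2^N$ is stationary, stochastically continuous and independent of the limit of $T$. Rounding $T$ up and down to a fine grid shows that the two waits converge jointly to independent copies of $W^*$. The variables $W_1^N(0)$ and $D_2^N$ do not depend on the sizes of the tagged job, which gives iii). \qed

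\section*{Proof of Theorem~\ref{th:lower}}

By \eqref{eq:RN}, Proposition~\ref{pr:limit}, Lemma~\ref{le:bounded} and Fatou's lemma, it suffices to show that $\E W[u](0)\ge w$ for a stationary random lag $u$ bounded by a constant. In this proof, expectations include the randomness of the lag.

Let $v$ be any such lag and put $Z(t):=W[v](t)+\rho_2v(t)$. This process is stationary, and it is integrable by Lemma~\ref{le:comp}. It satisfies
\[
dZ=dM+\big(\ind_{\{W=0\}}-(1-\rho)\big)\,dt,
\]
where $M$ is the input compensated conditionally on $v$. The quadratic variation of $M$ over $(0,1]$ has mean $2\kappa$. Rate conservation for $Z$ and $Z^2$ gives
\begin{equation}\label{eq:rc}
\pp(W[v](0)=0)=1-\rho,\qquad(1-\rho)\big(\E W[v](0)-w\big)=\rho_2\Cov\big(v(0),\ind_{\{W[v](0)=0\}}\big).
\end{equation}
Here $\int_0^1Z(t-)\,dM$ is integrable and centered. Indeed, given $v$, the variable $Z(0)$ is independent of the later increments of $M$, and $Z(t)-Z(0)$ is bounded in $L^2$ on $[0,1]$.

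Write $q[v]$ for the conditional probability that $W[v](0)=0$ given the lag. Fix $b\in\R$ and take $v:=u\vee b$, which is again a bounded stationary lag.

On $\{u(0)\le b\}$, the lag $v$ attains its infimum at $0$, so Lemma~\ref{le:comp}b) gives $q[v]\le1-\rho$. Since $\E q[v]=1-\rho$, it follows that
\[
\E\big[q[v]\,\ind_{\{u(0)>b\}}\big]\ge(1-\rho)\,\pp(u(0)>b).
\]
On $\{u(0)>b\}$, we have $u(s)-u(0)\le v(s)-v(0)$ for all $s$, so Lemma~\ref{le:comp}a) gives $q[u]\ge q[v]$. Hence $\Cov(\ind_{\{u(0)>b\}},q[u])\ge0$ for every $b$.

Integrating over $b$ gives $\Cov(u(0),q[u])\ge0$. The second identity in \eqref{eq:rc}, applied to $u$, now shows that $\E W[u](0)\ge w$. \qed

\end{document}
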